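# Bayesian Regression of Piecewise Constant Functions by Telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hutter's theorem on exact Bayesian regression of piecewise constant functions. The model has $n$ data points, at most $K$ segments, a uniform prior on the boundaries given their number, i.i.d. levels, and independent noise. Level prior and noise distribution are arbitrary, as long as the single segment integrals are finite and supplied as input. The theorem computes the evidence, the posteriors of segment number and boundaries, the level moments, and the regression curve in $O(Kn^2)$ arithmetic operations. Earlier proofs reach the curve through the posterior probabilities of all segments. We instead write the unknown function as the sum of its jumps. Every quantity then follows from one matrix product in which at most one index is held fixed. The same proof gives the curves for all $K$ segment numbers within the same bound.

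**Keywords.** Bayesian regression, change points, piecewise constant function, exact algorithm, telescoping sum.

## 1 Introduction

A step function is observed with noise at $n$ locations. The number of steps, their positions and their heights are unknown, so a Bayesian analysis has to sum over exponentially many segmentations. Hutter [Hut06] showed that the usual posterior summaries can nevertheless be computed exactly in $O(Kn^2)$ operations, once the single segment integrals are known. This note gives a simpler proof.

**Regression by telescoping.** The demanding summary is the regression curve, the posterior mean of the function at each location. The value at a location belongs to a segment with two unknown ends, whereas a jump occurs at a single boundary. We therefore compute the expected jumps and add them up. We fix the model (Section 2) and the quantities to be computed (Section 3), and then state and prove the theorem (Section 4). That proof is complete in itself and uses only Bayes' rule, Fubini's theorem and matrix multiplication. The remaining sections treat special priors (Section 5), the algorithm (Section 6) and some variations (Section 7).

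**Comparison to other work.** Exact recursions for Bayesian change point models go back to Yao [Yao84], Barry and Hartigan [BH92], and Liu and Lawrence [LL99]; see also Fearnhead [Fea06]. Hutter derives his formulas from a recursion over arbitrary sub-intervals and splitting points. The simplest earlier derivation we know is that of Rigaill, Lebarbier and Robin [RLR12], who write sums over segmentations as powers of a triangular matrix. We take this idea from them.

After finding the boundary probabilities, both [Hut06] and [RLR12] need three more steps to obtain the curve in quadratic time:

1. Cut the segmentations in two places, which yields a table with an entry for each of the $\binom{n+1}{2}$ segments.
2. Write the curve at each location as a mixture over the segments covering it.
3. Evaluate these mixtures, which have $\Theta(n^3)$ terms in total, incrementally. This step is explicit in [Hut06, Sec. 8] and left implicit in [RLR12, Prop. 2.4].

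Siems [Sie20] and the recent treatment of Solari [Sol26] also go through segment probabilities.

The telescoping device has predecessors. In hidden Markov models with explicit durations, Ferguson [Fer80] obtains the probability of occupying a state as the probability of having entered it minus that of having left it; see [Rab89, Sec. IV-D]. Hutter's update in step 3 is the same kind of difference, taken on his finished table. Our contribution is to take the difference on the random function itself, before averaging.

**Advantages of the new proof.** Steps 1–3 are replaced by the one-line identity (8). The calculation that gives the boundary probabilities now gives the curve as well. No two-boundary probability occurs, the first and last segment need no separate treatment, and the formula comes out in the form in which it is evaluated.

Dropping the table also has a computational benefit. The table depends on the segment number, and rebuilding it for each $k\le K$ costs order $K^2n^2$. Our formula gives all $K$ curves, and hence their Bayesian average, in $O(Kn^2)$ operations.

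## 2 The General Model

**Setup.** The data are $\boldsymbol y=(y_1,\dots,y_n)$. Fix $1\le K\le n$ and draw the segment number $k$ from any prior $P(k)$ on $\{1,\dots,K\}$. A *segmentation* is an integer sequence $\boldsymbol t$ with $0=t_0<t_1<\dots<t_k=n$. Given $k$, the segmentation and the levels $\mu_1,\dots,\mu_k$ are independent, with

$$
\text{prior:}\qquad P(\boldsymbol t\mid k)=\binom{n-1}{k-1}^{-1},\qquad \mu_1,\dots,\mu_k\ \text{ i.i.d. from a probability measure }\pi .
$$

The unknown function is $f_s=\mu_q$ for $t_{q-1}<s\le t_q$. Given all of this, the $y_s$ are independent with densities $P(y_s\mid f_s)$. Thus

$$
\text{likelihood:}\qquad P(\boldsymbol y\mid\boldsymbol\mu,\boldsymbol t,k)=\prod_{p=1}^k\ell_{t_{p-1}t_p}(\mu_p),\qquad \ell_{ij}(\mu):=\prod_{s=i+1}^jP(y_s\mid\mu).
$$

Hyper-parameters are regarded as fixed. The heuristics for choosing them in [Hut06] are not part of the theorem.

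**Single segment integrals.** Let $g$ be a real measurable function of the level. Define matrices $A$ and $G$, indexed by $0,\dots,n$, by

$$
A_{ij}:=\int\ell_{ij}\,d\pi,\qquad G_{ij}:=\int g\,\ell_{ij}\,d\pi\qquad(i<j), \tag{1}
$$

and $A_{ij}=G_{ij}=0$ for $i\ge j$. Note that $G=A$ when $g=1$. Throughout we assume that the integrals (1) converge absolutely and that $P(\boldsymbol y)>0$. As in [Hut06], these integrals are the input, and time is counted in arithmetic operations and comparisons on real numbers.

## 3 Quantities of Interest

We want the following summaries of the posterior:

$$
\begin{aligned}
\text{evidence:}\quad& E=P(\boldsymbol y)=\textstyle\sum_kP(k)P(\boldsymbol y\mid k),\\
\text{segment number:}\quad& C_k=P(k\mid\boldsymbol y)=P(k)P(\boldsymbol y\mid k)/E, &&\hat k=\arg\max\nolimits_kC_k,\\
\text{boundaries:}\quad& B_{ph}=P(t_p=h\mid\boldsymbol y,\hat k), &&\hat t_p=\arg\max\nolimits_hB_{ph},\\
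\text{levels:}\quad& \mathbf E[g(\mu_q)\mid\boldsymbol y,\hat{\boldsymbol t},\hat k],\\
\text{regression curve:}\quad& \mathbf E[g(f_s)\mid\boldsymbol y,\hat k]\ \text{ and }\ \mathbf E[g(f_s)\mid\boldsymbol y], &&s=1,\dots,n.
\end{aligned}
$$

The probability of a break at $h$ is $\sum_pB_{ph}$. The choice $g(\mu)=\mu^r$ gives moments, in particular means and error bars, and indicator functions give posterior distributions.

The levels are defined only when $\hat{\boldsymbol t}$ is a segmentation of positive posterior probability. This can fail because the $\hat t_p$ are chosen separately, as Hutter observes. We therefore compute the levels for an arbitrary segmentation of positive posterior probability.

## 4 Efficient Solution

**Notation.** Let $L_p$ be row $0$ and $R_p$ be column $n$ of the matrix power $A^p$, where $A^0$ is the identity. Hence

$$
L_{p+1}=L_pA,\qquad R_{p+1}=AR_p .
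$$

We write $L_{ph}$ and $R_{ph}$ for their entries and put $Z_k:=(A^k)_{0n}=L_{kn}$. The bracket $[\,\cdot\,]$ is $1$ if its content is true and $0$ otherwise.

**Theorem.** *In the model of Section 2, for $1\le k\le K$,*

$$
P(\boldsymbol y\mid k)=Z_k\Big/\binom{n-1}{k-1}. \tag{2}
$$

*If $Z_k>0$, then for all $0\le p\le k$, $\ 1\le q\le k$, $\ 0\le h\le n$, $\ 1\le s\le n$, and all segmentations $\boldsymbol t$ with $P(\boldsymbol y\mid\boldsymbol t,k)>0$,*

$$
\mathbf E[g(\mu_q)\mid\boldsymbol y,\boldsymbol t,k]=G_{t_{q-1}t_q}\big/A_{t_{q-1}t_q}, \tag{3}
$$

$$
P(t_p=h\mid\boldsymbol y,k)=L_{ph}R_{k-p,h}\big/Z_k, \tag{4}
$$

$$
\mathbf E[g(f_s)\mid\boldsymbol y,k]=\frac1{Z_k}\sum_{h=0}^{s-1}\sum_{q=1}^k\Big(L_{q-1,h}\,(GR_{k-q})_h-(L_{q-1}G)_h\,R_{k-q,h}\Big). \tag{5}
$$

*Given $A$ and $G$, all quantities of Section 3, and the curves (5) for all $k\le K$ with $Z_k>0$, can be computed in time $O(Kn^2)$ and additional space $O(Kn)$.*

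The proof occupies the next four paragraphs.

**One segmentation.** Fix $k$ and $q$. For a segmentation $\boldsymbol t$, Fubini's theorem gives

$$
w(\boldsymbol t):=\int g(\mu_q)\,P(\boldsymbol y\mid\boldsymbol\mu,\boldsymbol t,k)\,d\pi^k(\boldsymbol\mu)
=A_{t_0t_1}\cdots G_{t_{q-1}t_q}\cdots A_{t_{k-1}t_k}, \tag{6}
$$

with $G$ in position $q$ and $A$ in all other positions. For $g=1$ this is $P(\boldsymbol y\mid\boldsymbol t,k)$. The ratio of the two is (3).

**All segmentations.** The right side of (6) is the general term of the matrix product $(A^{q-1}GA^{k-q})_{0n}$. Terms whose indices do not increase strictly are zero, so this product equals $\sum_{\boldsymbol t}w(\boldsymbol t)$. Taking $g=1$ proves (2).

The constant $P(\boldsymbol t\mid k)$ cancels in Bayes' rule. Hence, for any set $S$ of segmentations,

$$
Z_k\,\mathbf E\big[g(\mu_q)[\boldsymbol t\in S]\mid\boldsymbol y,k\big]=\sum_{\boldsymbol t\in S}w(\boldsymbol t).
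$$

If $S$ prescribes one boundary, the right side is the same matrix product with one index held fixed:

$$
\begin{aligned}
Z_k\,\mathbf E\big[g(\mu_q)[t_{q-1}=h]\mid\boldsymbol y,k\big]&=L_{q-1,h}\,(GR_{k-q})_h,\\
Z_k\,\mathbf E\big[g(\mu_q)[t_q=h]\mid\boldsymbol y,k\big]&=(L_{q-1}G)_h\,R_{k-q,h}.
\end{aligned} \tag{7}
$$

Taking $g=1$ proves (4).

**Regression curve.** Location $s$ lies in segment $q$ exactly when $[t_{q-1}<s]-[t_q<s]$ equals $1$, and otherwise this difference is $0$. Therefore

$$
g(f_s)=\sum_{h=0}^{s-1}\sum_{q=1}^k g(\mu_q)\big([t_{q-1}=h]-[t_q=h]\big). \tag{8}
$$

Take expectations and insert (7). This is (5).

**Time and space.** The vectors $L_{p+1}$, $R_{p+1}$, $L_pG$ and $GR_p$ for $0\le p<K$ require $4K$ matrix-vector products. This takes time $O(Kn^2)$ and space $O(Kn)$. Then (2) gives $E$, $C_k$ and $\hat k$; (4) gives $B_{ph}$ and $\hat t_p$; and (3) gives the levels, all in time $O(Kn)$. For each $k$, (5) is a running sum over $h$ and costs $O(kn)$. All curves, and their average $\mathbf E[g(f_s)\mid\boldsymbol y]$ with weights $C_k$, thus cost $O(K^2n)$, which is $O(Kn^2)$. ∎

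**Relation to Hutter's formulas.** With $g(\mu)=\mu^r$ and uniform $P(k)$, equations (2)–(4) give (17), (18) and (20)–(22) of the arXiv version of [Hut06]. His curve formula (24) uses the table

$$
F_{ij}=Z_k^{-1}\sum_{q=1}^kL_{q-1,i}\,G_{ij}\,R_{k-q,j},
$$

which vanishes for $i\ge j$. Expanding the products in (5) gives

$$
\sum_{i<s}\sum_jF_{ij}-\sum_{j<s}\sum_iF_{ij}=\sum_{i<s\le j}F_{ij},
$$

which is his expression.

**Densities.** Suppose $\pi$ has a density $\pi'$. If $g$ is the indicator of a set $X$, then $G_{ij}=\int_X\pi'(x)\ell_{ij}(x)\,dx$. Since (3) and (5) are linear in $G$, substituting $\pi'(x)\ell_{ij}(x)$ for $G_{ij}$ gives the posterior densities of $\mu_q$ and $f_s$ at $x$.

## 5 Computing the Single Segment Distribution

**Existence.** For Gaussian or Cauchy noise, $(1+\mu^2)P(y_s\mid\mu)$ is bounded in $\mu$. So the integrals (1) converge for $g=1,\mu,\mu^2$ and every prior $\pi$.

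**Gaussian model.** The following calculation is standard. Let the noise have variance $\sigma^2$ and let $\pi$ be Gaussian with mean $\nu$ and variance $\rho^2$. Put

$$
d=j-i,\qquad S_r=\sum_{s=i+1}^j(y_s-\nu)^r,\qquad v=\big(d/\sigma^2+1/\rho^2\big)^{-1}.
$$

Completing the square in (1) gives

$$
A_{ij}=(2\pi\sigma^2)^{-d/2}\,\frac{\sqrt v}{\rho}\,\exp\Big(\frac{vS_1^2}{2\sigma^4}-\frac{S_2}{2\sigma^2}\Big),
$$

where $\pi$ denotes the usual constant. The ratio $G_{ij}/A_{ij}$ is the mean of $g$ under the Gaussian with mean $\nu+vS_1/\sigma^2$ and variance $v$. For $g=\mu$ or $\mu^2$, prefix sums yield each entry with a constant number of elementary function evaluations. The matrices then need not be stored, and the total space is $O(Kn)$.

**Discrete levels.** Let $\pi$ have $m$ atoms $x$ with weights $\pi_x$, and suppose that $P(y_s\mid x)$ and $g(x)$ can be evaluated in constant time. For any vector $u$, (1) gives

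$$
(uG)_j=\sum_x\pi_x\,g(x)\,a_j(x),\qquad (Gu)_i=\sum_x\pi_x\,g(x)\,b_i(x),
$$

where $a_j(x):=\sum_{i<j}u_i\ell_{ij}(x)$ and $b_i(x):=\sum_{j>i}\ell_{ij}(x)u_j$. These satisfy $a_0=b_n=0$ and

$$
a_j(x)=P(y_j\mid x)\big(u_{j-1}+a_{j-1}(x)\big),\qquad b_i(x)=P(y_{i+1}\mid x)\big(u_{i+1}+b_{i+1}(x)\big).
$$

So a product with $G$ or $A$ costs $O(mn)$, and so does (3) for a whole segmentation. Since (2), (4) and (5) use the matrices only through such products, everything conditional on $\hat k$, together with $E$ and the $C_k$, is obtained in time $O(Kmn)$. The curves for all other $k$ add $O(K^2n)$.

The same applies when (1) is replaced by a sum over a fixed grid, as Hutter does for Cauchy noise. The output is then exact for the discretized integrals. Time linear in $n$ is familiar from hidden Markov formulations of segmentation [LRN13, TYH13]; here it needs no change of model or proof.

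## 6 The Algorithm

The procedure below evaluates (2)–(5) at $k=\hat k$. The last loop may be repeated for every $k$ with $Z_k>0$, using the same four arrays.

```
Regression(A, G, n, K, P)
  L[0] = unit row vector at 0;  R[0] = unit column vector at n;
  for (p = 0..K-1)
      L[p+1] = L[p] A;   R[p+1] = A R[p];
      U[p]   = L[p] G;   V[p]   = G R[p];
  for (k = 1..K)  C[k] = P(k) L[k][n] / binom(n-1,k-1);
  E = sum_k C[k];  C = C/E;  k = argmax C;  Z = L[k][n];
  for (p = 0..k)
      for (h = 0..n)  B[p][h] = L[p][h] R[k-p][h] / Z;
      t[p] = argmax_h B[p][h];
  for (q = 1..k)  if (A[t[q-1]][t[q]] > 0)
      level[q] = G[t[q-1]][t[q]] / A[t[q-1]][t[q]];
  curve[0] = 0;
  for (h = 0..n-1)
      curve[h+1] = curve[h]
        + sum_{q=1..k} (L[q-1][h] V[k-q][h] - U[q-1][h] R[k-q][h]) / Z;
  return (E, C, k, B, t, level, curve);
```

Exactness refers to real arithmetic. A floating point implementation has to rescale the vectors or store logarithms. Like Hutter's incremental update, the last loop involves subtraction, so very small outputs may have large relative error.

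## 7 Extensions & Outlook

**Other boundary priors.** Suppose $P(\boldsymbol t\mid k)\propto\prod_qc_{t_{q-1}t_q}$ for a nonnegative strictly upper triangular matrix $c$ with $(c^k)_{0n}>0$, as in [BH92]. Multiply $A$ and $G$ entrywise by $c$, and replace the binomial coefficient by $(c^k)_{0n}$. The proof goes through as before, with (3) holding for segmentations of positive posterior probability.

**Other segment parameters.** The proof never uses that $\mu$ is a real number. It may, for instance, consist of a level and a noise variance, or of an intercept and a slope, provided (1) converges. In the latter case the likelihood factor depends on $s$, and the posterior mean of the piecewise linear function at $s$ is the curve (5) for the intercept plus $s$ times the curve (5) for the slope.

## 8 Summary

With independent levels and a uniform boundary prior, the weight of a segmentation is one term of a matrix product. The full product gives the evidence. Holding one index fixed gives both the boundary probabilities and the expected jumps, and the running sum of the jumps is the regression curve. Given finite single segment integrals, this proves Hutter's theorem with $4K$ matrix-vector products, and it delivers the curves for all segment numbers within the same $O(Kn^2)$ bound.
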